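# One Operating Point Is Enough: Pointwise ROC Optimization in Similarity Learning Recovers the Class Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise ROC optimization asks for a rule that decides whether two inputs share a label, with maximal true positive rate at one prescribed false positive rate. Its solution is a single level set of the pairwise posterior probability, so the task looks far more modest than estimating the class probabilities. We show that with three or more classes, under a general position assumption, it is not. Any rule with regret $\varepsilon$ at one operating point can be turned, using $n$ labeled points, into an estimator of the class probabilities with mean squared error $O(\varepsilon+1/n)$, on compact sets of inputs for which the decision is nontrivial. The rule is used as a black box, and the bound does not depend on the feature space. When the class probabilities fill the simplex, we deduce, for a range of operating points, that the ROC curve to the left of the point can be optimized in sup norm with the same accuracy. In particular, if one optimal rule lies in a class of VC dimension $V$, that part of the curve is learnable at rate $V\log n/n$. With two classes the recovery theorem is false.

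## 1. Introduction

A verification system compares two inputs and decides whether they come from the same class. Vogel, Bellet and Clémençon (2018) formulated the training of such a system as *pointwise ROC optimization*: maximize the true positive rate subject to a false positive rate of at most $\alpha$. They proved learning rates for this problem, including fast rates when the optimal rule belongs to a VC class and a noise condition holds.

Part of the appeal of this objective is that it asks for one decision boundary rather than a model of the data. In binary classification the saving is real. One level set of the regression function can be simple while all the others are arbitrarily complicated, and classification is easier than regression (Devroye et al., 1996, Section 6.7). Optimizing a whole ROC curve is accordingly treated as a continuum of separate problems (Clémençon and Vayatis, 2010). The sup norm guarantee of Clémençon and Vogel (2019) for similarity learning follows this pattern, and makes an assumption on every level set.

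In this paper, we ask whether pointwise similarity learning really is the easier problem. The answer is largely negative. The probability that two inputs share a label is the inner product of their vectors of class probabilities, and one level set of an inner product strongly constrains the vectors involved. We turn this constraint into a reduction, with the following consequences.

**Recovery of the class probabilities.** From any rule with regret $\varepsilon$ at one operating point, and $n$ labeled observations, we estimate the class probabilities with mean squared error $O(\varepsilon+1/n)$ on any compact part of the region that the decision boundary meets. We assume nothing about the form of the rule, or about the smoothness of the class probabilities as functions of the input. The optimal threshold and the law of the class probabilities are both unknown. That law is an infinite-dimensional nuisance parameter, yet it costs only a parametric term.

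**Fast rates for the ROC curve.** In the full support case, and for a range of levels $\alpha$, accuracy at level $\alpha$ propagates uniformly to $(0,\alpha']$ for every $\alpha'<\alpha$. If the single optimal rule at level $\alpha$ lies in a VC class, the sup norm rate is $V\log n/n$. We also bound the minimax regret of pointwise ROC optimization from both sides by minimax risks of regression, in every submodel.

**Scope and limits.** Our assumption holds for almost every mixture of three or more Gaussian classes with a common covariance, in dimension at least two. The linear dependence on $\varepsilon$ is optimal. With two classes, even an exactly optimal rule leaves an error of order at least $n^{-2/3}$.

Section 2 sets up the framework and discusses earlier work. Section 3 gives the recovery theorem and its procedure. Section 4 derives the consequences for ROC curves, and Section 5 presents examples and counterexamples. All proofs are in the supplementary material.

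## 2. Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_K$ for the standard basis of $\mathbb R^K$, and $\mathbf 1=\sum_k e_k$. The probability simplex is $\Delta$, and its affine hull is $H$. The largest and smallest coordinates of $u$ are $\max u$ and $\min u$. Indicators are denoted by $\mathbb I$.

### 2.1 Probabilistic Framework

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{1,\dots,K\}$, where $\mathcal X$ is any measurable space. Let $\mu$ be the law of $X$. Let $\eta(x)=\mathbb E[e_Y\mid X=x]\in\Delta$ be the vector of class probabilities, and $\nu$ the law of $\eta(X)$. For an independent copy $(X',Y')$, the pairwise posterior is
$$\eta(x,x')=\mathbb P\{Y=Y'\mid X=x,X'=x'\}=\langle\eta(x),\eta(x')\rangle .$$
We set $p=\mathbb P\{Y=Y'\}\ge1/K$.

A *rule* is a measurable map $S:\mathcal X^2\to[0,1]$. Its true and false positive rates are
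$$R^+(S)=\mathbb E[S(X,X')\mid Y=Y'],\qquad R^-(S)=\mathbb E[S(X,X')\mid Y\ne Y'].$$
The ROC curve of a similarity function is traced by the points $(R^-,R^+)$ of its threshold rules, with ties randomized. The optimal curve $\mathrm{ROC}^*$ is that of $\eta(x,x')$. The optimal rule at level $\alpha$ is $S^*_Q=\mathbb I\{\eta(x,x')>Q\}$, up to ties, where $Q=Q^*_\alpha$ is the $(1-\alpha)$-quantile of $\eta(X,X')$ given $Y\neq Y'$.

The *regret* of $S$ at threshold $Q$ is
$$\mathcal E_Q(S)=\mathbb E\big[\,|\eta(X,X')-Q|\;|S-S^*_Q|(X,X')\,\big].$$
As in the fast rate analysis of Vogel et al. (2018), expanding the expectation gives
$$\mathcal E_Q(S)=p(1-Q)\big(R^+(S^*_Q)-R^+(S)\big)+(1-p)Q\big(R^-(S)-R^-(S^*_Q)\big).\tag{1}$$
Thus a rule with $R^+(S)\ge \mathrm{ROC}^*(\alpha)-\varepsilon$ and $R^-(S)\le\alpha+\varepsilon$ has regret at most $\varepsilon$ at $Q^*_\alpha$.

### 2.2 Connections to Existing Results

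Several works extract class information from a similarity. Breuel (2007) recovers the class probabilities from the exact function $\eta(x,x')$ for two classes, and sketches the multiclass case. Tosh et al. (2021) recover topic posteriors from a real-valued contrastive predictor. Both use the *values* of a pairwise posterior, whereas we have only an approximation of one level set. Bao et al. (2022) start from a binary decision. They treat two classes and rules of product form, and obtain a classifier rather than probabilities.

Our question also resembles the recovery of latent positions from a thresholded geometric graph, studied for uniform points by Dani et al. (2021) and for Gaussian points by Mao and Muthukumar (2026). Here the latent law is nonparametric, and the graph may be corrupted in any way compatible with the regret. The special role of $K\ge3$ has an antecedent in Uhlhorn's (1963) theorem: bijections of rays that preserve orthogonality come from isometries in dimension at least three, but need not in dimension two.

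The proof borrows three ideas. We describe an input by its similarity to labeled landmarks, as in Balcan et al. (2008). We alternate a local update with a correction on a coarse partition, as in multigrid methods (Hackbusch, 1985). Finally, we use the smoothing property of generalized Radon transforms (Phong and Stein, 1986), in a form close to that used by Greenleaf et al. (2021). We prove the version we need.

## 3. Statistical Guarantees for Recovering the Posterior

Some assumption is necessary. If every $\eta(x)$ is close to a vertex of $\Delta$, then $S^*_{1/2}$ only records whether two inputs have the same most likely class. We require the class probabilities to vary continuously in at least two directions.

**General Position Assumption (GP).** Let $\mathcal M\subset H$ be a smooth embedded manifold of dimension $s\ge2$, such that no hypersurface of $\mathcal M$ lies in a linear subspace of $\mathbb R^K$ of codimension two. Let $0\le f_-\le f_+$ be continuous functions on $\mathcal M$. The law $\nu$ has a density between $f_-$ and $f_+$ with respect to the volume measure of $\mathcal M$.

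We fix $(\mathcal M,f_-,f_+)$, write $\mathcal P$ for the class of all distributions satisfying GP, and set $O=\{f_->0\}$. The density need not be continuous.

The simplest instance is the **full support case**, in which $K\ge3$, $\mathcal M=H$ and $O$ is the open simplex. The hypersurface condition then holds by a dimension count. Lower-dimensional manifolds allow many more classes than input dimensions (Section 5.1).

A rule says little about an input that it never matches with anything, so we must specify the region that can be recovered.

**Definition 1.** Fix $Q$. A point $u'\in\mathcal M$ is a *partner* of $u\in\mathcal M$ if the function $\langle u,\cdot\rangle-Q$ on $\mathcal M$ vanishes at $u'$ with nonzero differential. The point $u$ is *visible* at $Q$ if it has a partner in $O$ which itself has a partner in $O$.

**Proposition 1.** *In the full support case with $Q\ne1/K$, a point $u$ of the open simplex is visible if and only if $\min u<Q<\max u$. If $1/K<Q<1/2$, every $u\in\Delta$ with $\max u>Q$ is visible.*

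We can now state the main result.

**Theorem 1.** *Let $I\subset(0,1)\setminus\{1/K\}$ be compact, and let $\Gamma\subset\mathcal M$ be a compact set of points that are visible at every $Q\in I$. There are a constant $C$ and a procedure, depending only on $(\mathcal M,f_\pm,I,\Gamma)$, with the following property.*

*The procedure receives query access to a rule $S$ and $n$ independent observations from $P$. It returns a function $\hat\eta:\mathcal X\to\Delta$ and a set $\hat A\subset\mathcal X$. For every $P\in\mathcal P$, every $Q\in I$, every $S$ and every $n\geq 1$,*
$$\mathbb E\left[\int_{\hat A}|\hat\eta-\eta|^2\,d\mu+\mu\{x\notin\hat A:\eta(x)\in\Gamma\}\right]\le C\left(\mathcal E_Q(S)+\frac1n\right).\tag{2}$$
*It runs in time polynomial in $n$. It makes $O(n^2)$ queries in training, and $O(n)$ queries to evaluate $\hat\eta$ at a new input.*

In particular, the mean squared error on $\{\eta\in\Gamma\}$ is at most twice the right-hand side of (2).

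**The procedure.** It uses an integer $J$ and constants $\gamma,\kappa,\rho,b,\lambda\in(0,1)$, which are fixed in the proof. Let $\theta(y)=(1-|y|)_+$ and $\sigma(y)=\int_{-\infty}^y\theta$. Every average below is computed on fresh observations. An empty average is replaced by $\mathbf 1/K$ in Step 1 and by $0$ in Step 2.

*Step 1: cells.* Let $\hat\phi(x)$ be the average of $S(x,X_j)e_{Y_j}$ over $\lfloor n/4\rfloor$ observations. Partition $[0,1]^K$ into a fixed number of cubes of diameter at most $b$, and call their preimages under $\hat\phi$ *cells*. With $\lfloor n/4\rfloor$ further observations, compute the average $\hat u_{\mathcal C}$ of $e_Y$ in each cell $\mathcal C$. Set
$$\Delta_{\mathcal C}=\{v\in\Delta:|v-\hat u_{\mathcal C}|\le2\rho\},\qquad \hat A=\bigcup\{\mathcal C:\operatorname{dist}(\hat u_{\mathcal C},\Gamma)\le2\rho\},$$
and let $g_0=\hat u_{\mathcal C}$ on $\mathcal C$.

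*Step 2: refinement.* Put $r_t=2\rho\lambda^t$, and let $\bar t$ be the first $t$ with $r_t^2\le1/n$. For each choice of unions of cells $A_1,A_1',\dots,A_J,A_J'$, let
$$w(x,x')=\frac1J\sum_{i=1}^J\mathbb I\{x\in A_i,\ x'\in A_i'\}.$$
For $t=0,\dots,\bar t-1$, run the following round with $h=\kappa^{-9}r_t$ and $m=m_t=\lfloor n/(40(\bar t-t)^2)\rfloor$. All choices of $w$ share the same observations.

- **(a)** Choose $q\in[0,1]$ to minimize the average, over $m$ disjoint pairs, of
$$w(X,X')\,\big|\mathbb I\{\langle g_t(X),g_t(X')\rangle>q\}-S(X,X')\big|.$$
- **(b)** Set $\tilde g=g_t-\gamma\hat G$, where
$$\hat G(x)=\frac1m\sum_{j=1}^m w(x,X_j)\left[\sigma\!\left(\frac{\langle g_t(x),g_t(X_j)\rangle-q}{h}\right)-S(x,X_j)\right]e_{Y_j}.$$
- **(c)** Using $m$ observations, compute the average of $e_Y-\tilde g(X)$ in each cell $\mathcal C$. Add it to $\tilde g$ on $\mathcal C$, and project onto $\Delta_{\mathcal C}$. The result is $g_{t+1}$.

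*Step 3: validation.* Step 2 uses at most $n/4$ observations. Use the remaining ones to select an iterate by penalized squared loss on $\hat A$, as specified in Section A.5.

The idea of the analysis is as follows. Operation (b) would contract the error if the landmarks $g_t(X_j)$ were exact. Their errors produce a perturbation as large as the error we want to reduce. However, the perturbation is an average over the decision boundary. When $s\ge2$, such an average is nearly constant on each cell, however irregular the landmark errors are. Operation (c) therefore removes it by estimating a bounded number of parameters.

**Remark 1 (On the constants).** The constant $C$ does not depend on $\mathcal X$ or on the complexity of $S$ and $\eta$. It does depend on $K$, and the value given by our proof is very large. We claim no practical efficiency for the procedure as written.

## 4. From One Operating Point to the ROC Curve

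In this section we work in the full support case, and fix $1/K<q_1\le q_2<1/2$ and $q_3\in(q_2,1)$. A pair accepted at a threshold above $q_2$ involves only inputs with $\max\eta(x)>q_2$, and these are visible by Proposition 1. This is why accuracy propagates toward smaller false positive rates.

**Theorem 2.** *There are a constant $C$ and a procedure, depending only on $(K,f_\pm,q_1,q_2,q_3)$, with the following property. Given rules $S_1,\dots,S_L$ and $n$ observations, the procedure returns $\hat\eta:\mathcal X\to\Delta$. Let $\hat S(x,x')=\langle\hat\eta(x),\hat\eta(x')\rangle$. For every $P\in\mathcal P$ and $Q\in[q_1,q_2]$, both*
$$\mathbb E\sup_{\beta:\,Q^*_\beta\ge q_3}\big(\mathrm{ROC}^*(\beta)-\mathrm{ROC}_{\hat S}(\beta)\big)\qquad\text{and}\qquad\mathbb E\int_{\{\max\eta\ge q_3\}}|\hat\eta-\eta|^2d\mu\tag{3}$$
*are at most*
$$C\left(\min_{l\le L}\mathcal E_Q(S_l)+\frac{\log(2L)}n\right).$$

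Suppose that $Q^*_\alpha\in(1/K,1/2)$ and $\alpha'<\alpha$. Then $q_1,q_2,q_3$ can be chosen so that $Q^*_\alpha\in[q_1,q_2]$ and the supremum covers all of $(0,\alpha']$.

Applying the theorem to a finite list of rules from a VC class gives a learning rate.

**Corollary 1.** *Let $\mathcal S_0$ be a VC-major class of dimension $V\ge1$. There is an estimator based on $n\ge2$ observations for which both quantities in (3) are at most $CV\log n/n$, for every $P\in\mathcal P$ such that $S^*_Q\in\mathcal S_0$ for at least one $Q\in[q_1,q_2]$.*

**Remark 2 (Comparison with earlier rates).** Assuming that one optimal rule lies in $\mathcal S_0$, Vogel et al. (2018, Theorem 2) obtain a true positive deficit of order $n^{-(2+a)/4}$ at that level, where $a\le1$ is their noise exponent. They allow the false positive rate to exceed $\alpha$ by order $n^{-1/2}$. Assuming that *all* optimal rules lie in a VC class, Clémençon and Vogel (2019) obtain the rate $\exp(-c\sqrt{\log n})$ for the entire curve. Corollary 1 needs only the first of these hypotheses, but it uses GP, which neither work assumes. It concerns the curve of $\hat S$. Setting a threshold to reach a prescribed false positive rate is a separate estimation problem.

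For a model $\mathcal P_0\subset\mathcal P$, define the minimax risks based on $n$ observations:
$$\mathsf{Point}_n=\inf_{\hat S}\sup_{P\in\mathcal P_0}\mathbb E\,\mathcal E_{Q^*_\alpha}(\hat S),\qquad \mathsf{Reg}_n(q)=\inf_{\hat\eta}\sup_{P\in\mathcal P_0}\mathbb E\int_{\{\max\eta\ge q\}}|\hat\eta-\eta|^2d\mu .$$

**Corollary 2.** *For every model $\mathcal P_0\subset\mathcal P$ on which $Q^*_\alpha\in[q_1,q_2]$,*
$$\mathsf{Reg}_{2n}(q_3)\le C\Big(\mathsf{Point}_n+\frac1n\Big),\qquad\mathsf{Point}_{2n}\le C\Big(\mathsf{Reg}_n(0)+\frac1n\Big),$$
*where $C$ does not depend on $\mathcal P_0$.*

So no further structural hypothesis makes pointwise ROC optimization easier than regression on $\{\max\eta\ge q_3\}$, beyond constants and the parametric term.

## 5. Illustrative Examples

### 5.1 Gaussian Classes

**Proposition 2.** *Let $K\ge3$ and $d\ge2$. Suppose that every class has positive probability and that $X$ given $Y=k$ has law $\mathcal N(m_k,\Sigma)$ on $\mathbb R^d$, with $\Sigma$ invertible. For Lebesgue-almost every $(m_1,\dots,m_K)$, assumption GP holds with suitable $(\mathcal M,f_\pm)$. For $Q\ne1/K$, the point $\eta(x)$ is visible whenever $\eta(x,\cdot)-Q$ takes both signs. If $d\ge K-1$, we are in the full support case.*

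Since GP concerns only $\nu$, it continues to hold after any bimeasurable change of the features, however irregular.

### 5.2 Limits of Recovery

**Proposition 3.**

1. *Let $K=2$ and $Q\in(0,1)\setminus\{1/2\}$. There is a family of distributions sharing the same rule $S^*_Q$, with the density of $\eta_1(X)$ on $[0,1]$ between two positive constants, such that the following holds. On a fixed compact set of visible points, every estimator of $\eta$ has worst-case mean squared error at least $cn^{-2/3}$.*

2. *Consider the full support case, with $f_-$ at most half and $f_+$ at least twice the uniform density on $\Delta$. Let $Q$ and $\Gamma\subset\Delta$ be as in Theorem 1, with $\Gamma$ having nonempty interior. For every $n$ and every small $\varepsilon$, any procedure has mean squared error at least $c\varepsilon$ on $\{\eta\in\Gamma\}$, for some $P\in\mathcal P$ and some $S$ with $\mathcal E_Q(S)\le\varepsilon$.*

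3. *In the same class, even an exactly optimal rule does not allow uniformly consistent recovery on $\{\max\eta<Q\}$ when $Q>1/K$. When $Q=1/K$, it does not allow it on any nonempty open subset of the simplex.*

## 6. Conclusion

Under general position, a good decision rule at one operating point contains the class probabilities on the visible region, and a parametric number of labels suffices to extract them. In the full support case, this makes pointwise ROC optimization as hard as regression on that region, and extends a guarantee at one level to the lower levels.

Our results are not distribution-free, and they treat $K$ as fixed. The dependence on $K$, which matters in biometrics, remains open. So does Theorem 2 for thresholds $Q\ge1/2$, where Theorem 1 still applies but does not reach the vertices of the simplex.

---

# SUPPLEMENTARY MATERIAL

## A. Technical proofs

### A.1 Definitions

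In Sections A.2–A.4, the positive constants $c,C$ depend only on $(\mathcal M,f_\pm,I,\Gamma)$, and **not** on the tuning constants $\gamma,\kappa,\rho,b$. The constants $c',C'$ may depend on those as well.

We write $U=\eta(x)$ and $U'=\eta(x')$. For a function $k$ on $\mathbb R$, put $k_h(y)=h^{-1}k(y/h)$. We call $k$ a *profile* if it is measurable and $|k|\le\mathbb I_{[-1,1]}$. Interiors are relative to $\mathcal M$.

The set $\Pi_u$ of partners of $u$ is empty or a hypersurface of $\mathcal M$. A pair $(u,u')$ is *twisted* if each point is a partner of the other, and there are tangent vectors $a\in T_u\mathcal M$ and $a'\in T_{u'}\mathcal M$ with
$$\langle a,u'\rangle=\langle u,a'\rangle=0,\qquad\langle a,a'\rangle\ne0 .$$

### A.2 Geometry of the decision boundary

**Lemma 1.** *Let $Q\ne1/K$, $u\in\mathcal M$, and $0\ne z\perp\mathbf 1$. Each of the following holds for all $u'$ in a dense open subset of $\Pi_u$: (i) $\langle z,u'\rangle\ne0$; (ii) $(u,u')$ is twisted.*

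*Proof.* The set $\Pi_u$ is orthogonal to $u-Q\mathbf 1$. The coordinates of this vector sum to $1-KQ\ne0$, so it is linearly independent of $z$. By GP, $\langle z,\cdot\rangle$ vanishes on no nonempty open subset of $\Pi_u$. This proves (i).

Take independent $a_1,a_2\in T_u\mathcal M$. By (i), the ratio $\tau(u')=\langle a_2,u'\rangle/\langle a_1,u'\rangle$ is defined on a dense open subset of $\Pi_u$ and is nowhere locally constant. Hence $d\tau\ne0$ on a dense open subset. At such a point, $u$ is a partner of $u'$ because $\langle a_1,u'\rangle\neq0$. The vector $a=a_2-\tau(u')a_1$ is orthogonal to $u'$. Finally, $d\tau(a')=\langle a,a'\rangle/\langle a_1,u'\rangle$ is nonzero for some $a'$ tangent to $\Pi_u$. ∎

**Lemma 2.** *There are $J$ and $\rho_0\in(0,1)$ such that, for each $Q\in I$, there exist compact sets $B_i,B_i'\subset\mathcal M$, $i\le J$, with the following properties for all $P\in\mathcal P$. Here $N_i,N_i'$ are the $\rho_0$-neighborhoods of $B_i,B_i'$ in $\mathbb R^K$.*

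- **(F1)** *The union $\bigcup_iB_i$ contains every $B_i'$, and every point of $\mathcal M$ within $\rho_0$ of $\Gamma$.*
- **(F2)** *For $v\in N_i$, $q\in\mathbb R$ and $h>0$, we have $\nu\{u'\in N_i':|\langle v,u'\rangle-q|\le h\}\le Ch$. The same holds with $N_i$ and $N_i'$ exchanged.*
- **(F3)** *For $v\in N_i$, $|q-Q|\le\rho_0$, $h\le\rho_0$ and $z\perp\mathbf 1$,*
$$\int_{B_i'}\langle z,u'\rangle^2\,\mathbb I\{|\langle v,u'\rangle-q|\le h\}\,\nu(du')\ge ch|z|^2 .$$
- **(F4)** *For $q\in\mathbb R$, $h\le1$ and a profile $k$ with $\int k=0$, the kernel $k_h(\langle u,u'\rangle-q)$ defines an operator $L^2(N_i',\nu)\to L^2(N_i,\nu)$ of norm at most $Ch^{1/3}$.*

*Proof.* Sets that work for one $Q$ also work for nearby thresholds after halving $\rho_0$. Since $I$ is compact and pairs of sets may be repeated, it suffices to treat one $Q$.

*Step 1: a set that contains its own partners.* We construct a compact $W\supset\Gamma$ such that every point of $W$ has a partner in $O\cap\operatorname{int}W$. By the implicit function theorem, having a partner in a given open set is an open condition.

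Let $u_0\in O$ have a partner in $O$. Take a closed coordinate ball $B\subset O$ around $u_0$, all of whose points have a partner in $O$. For each $u\in B$, Lemma 1 gives a twisted partner $u'\in O$. If $u\in\partial B$, we also require $\langle z,u'\rangle\ne0$ for some nonzero $z$ tangent to $\partial B$ at $u$. Such a $z$ exists because $s\ge2$. The hypersurface $\Pi_{u'}$ then crosses $\partial B$ transversally at $u$.

In both cases $u'$ has a partner in $\operatorname{int}B$, and so does every point of some compact neighborhood $B'\subset O$ of $u'$. Every point near $u$ has a partner in $\operatorname{int}B'$. By compactness, the union $W(u_0)$ of $B$ and finitely many sets $B'$ has the required partner property.

Each point of $\Gamma$ has a partner $u_0$ of the above kind. So we may take for $W$ the union of $\Gamma$ and finitely many sets $W(u_0)$.

*Step 2: (F2) and (F4) near a twisted pair.* Choose coordinates $t,t'$ centered at the two points, and write the inner product as $\Theta(t,t')$. We can arrange that, at the origin,
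$$\Theta_{t_1}\ne0,\quad\Theta_{t_1'}\ne0,\quad\Theta_{t_2}=\Theta_{t_2'}=0,\quad\Theta_{t_2t_2'}\ne0 .$$
On small coordinate cubes $\nu$ has bounded density, so the first two conditions give (F2).

For (F4), we may replace $\nu$ by Lebesgue measure. By the Cauchy–Schwarz inequality, it suffices to bound the operator uniformly when all coordinates beyond the second are frozen. We thus take $t,t'\in\mathbb R^2$. Let $\chi\ge0$ be a smooth cutoff, equal to $1$ on the $t'$-square and supported inside a slightly larger square. The squared operator norm is at most the norm of the symmetric kernel
$$\mathcal K(t,\tilde t)=\int k_h(\Theta(t,t')-q)\,k_h(\Theta(\tilde t,t')-q)\,\chi(t')\,dt' .$$
Since $\Theta_{t_1'}$ is bounded away from zero, $|\mathcal K|\le C/h$.

Put $D=|\tilde t-t|$, $\omega=(\tilde t-t)/D$, and
$$\Lambda(t')=\frac{\Theta(\tilde t,t')-\Theta(t,t')}{D}=\int_0^1\omega\cdot\nabla_t\Theta(t+\tau D\omega,t')\,d\tau .$$
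The function $\Lambda$ is bounded in $C^2$, uniformly in $t,\tilde t$. If $\mathcal K(t,\tilde t)\ne0$, then $|\Lambda|\le2h/D$ somewhere. Suppose that $D\ge C_0h$. By taking $C_0$ large and the cubes small, we then force $|\omega_1|$ to be as small as we like. The Jacobian matrix of
$$t'\mapsto(y,z)=(\Theta(t,t')-q,\ \Lambda(t'))$$
is therefore uniformly close to one of the two invertible matrices
$$\begin{pmatrix}\Theta_{t_1'}&0\\ \pm\Theta_{t_2t_1'}&\pm\Theta_{t_2t_2'}\end{pmatrix}\Bigg|_{(0,0)} .$$
As the square is convex, this map is a diffeomorphism onto its image. It sends $\chi\,dt'$ to a density $\psi(y,z)$ that is uniformly Lipschitz on $\mathbb R^2$. Hence
$$\mathcal K(t,\tilde t)=\iint k_h(y)\,k_h(y+Dz)\,\psi(y,z)\,dz\,dy .$$
For fixed $y$, the function $z\mapsto k_h(y+Dz)$ has integral zero and $L^1$ norm at most $2/D$. It is supported in an interval of length $2h/D$. Thus $|\mathcal K|\le Ch/D^2$ when $D\ge C_0h$.

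Together the two bounds give $\sup_t\int|\mathcal K(t,\tilde t)|\,d\tilde t\le Ch\log(e/h)$. By Schur's test, the norm in (F4) is at most $C\sqrt{h\log(e/h)}\le Ch^{1/3}$.

*Step 3: (F3) and the covering.* For $u\in W$, choose a twisted partner $u'\in O\cap\operatorname{int}W$. Choose a compact neighborhood $B'\subset O\cap W$ of $u'$, small enough for Step 2. By Lemma 1(i), there are finitely many $u_j'\in\Pi_u\cap\operatorname{int}B'$ with $\max_j|\langle z,u_j'\rangle|\ge c|z|$ for all $z\perp\mathbf 1$.

Fix small balls in $B'$ around these points. For $(v,q)$ near $(u,Q)$ and small $h$, the set $\{|\langle v,\cdot\rangle-q|\le h\}$ has $\nu$-mass at least $ch$ in each ball. This follows from the implicit function theorem and the positivity of $f_-$ on $B'$. So (F3) holds for $B'$ and a small compact neighborhood $B$ of $u$.

Cover $W$ by the interiors of finitely many such sets $B$, and take $\rho_0$ small. This gives (F1)–(F4). ∎

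### A.3 Analysis of the cells

Fix $P,Q,S$, and put $\varepsilon=\mathcal E_Q(S)$. Define the regret at $x$ by
$$\varepsilon_x=\int|\eta(x,x')-Q|\,|S-S^*_Q|(x,x')\,\mu(dx'),$$
so that $\int\varepsilon_x\,\mu(dx)=\varepsilon$.

**Lemma 3.** *Let $\rho<\rho_0/5$ and $b=c_0\rho^2$, with $c_0$ a small constant. There is a set $Z\subset\mathcal X$, depending on the sample only through Step 1, such that $\mathbb E\mu(Z)\le C'(\varepsilon+1/n)$ and the following holds.*

*Call points outside $Z$ good. Let $A_i$ be the union of the cells containing a good point with $U\in B_i$. Define $A_i'$ likewise from $B_i'$, and let $A=\bigcup_iA_i$. Then:*

1. *In each cell $\mathcal C\subset A$, the values of $U$ at good points are within $\rho$ of each other and belong to $\Delta_{\mathcal C}$.*
2. *We have $A_i'\subset A$, $\ \hat A\setminus Z\subset A$, and $\{U\in\Gamma\}\setminus Z\subset\hat A$.*

*Proof.* Let $\phi(x)=\int S(x,x')U'\mu(dx')$, which is the mean of $\hat\phi(x)$. Let $Z_0$ be the set where $\varepsilon_x>b$, or $|\hat\phi-\phi|>b$, or $U\notin\mathcal M$. By the Markov and Chebyshev inequalities, $\mathbb E\mu(Z_0)\le C'(\varepsilon+1/n)$.

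Consider the convex function
$$\Psi(v)=\int(\langle v,u'\rangle-Q)_+\,\nu(du'),\qquad v\in H.$$
It is $c$-strongly convex along segments contained in some $N_i\cap H$. To see this, replace $y_+$ by its average over $[y-h,y+h]$, bound the second derivative from below by (F3), and let $h\to0$.

For every $x$, the convex function $\Psi_x(v)=\Psi(v)-\langle v-Q\mathbf 1,\phi(x)\rangle$ is nonnegative, and $\Psi_x(\eta(x))=\varepsilon_x$. Fix $x_0\in\mathcal C\setminus Z_0$. Every $x\in\mathcal C\setminus Z_0$ satisfies $|\phi(x)-\phi(x_0)|\le3b$. Hence $0\le\Psi_{x_0}\le(1+3\sqrt K)b$ on the convex hull $H_{\mathcal C}$ of $\eta(\mathcal C\setminus Z_0)$. We claim that
$$\operatorname{dist}\Big(H_{\mathcal C},\bigcup_iB_i\Big)\le3\rho\quad\Longrightarrow\quad\operatorname{diam}H_{\mathcal C}\le\rho.\tag{4}$$
Otherwise $H_{\mathcal C}$ contains a segment of length $\rho/2$ inside some $N_i$. By strong convexity and nonnegativity, $\Psi_{x_0}\ge c\rho^2$ at one of its endpoints. This is impossible for small $c_0$.

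Let $u_{\mathcal C}\in H_{\mathcal C}$ be the mean of $U$ over $\mathcal C\setminus Z_0$. It differs from the mean over $\mathcal C$ by at most $2\mu(\mathcal C\cap Z_0)/\mu(\mathcal C)$. Given the cells, $\hat u_{\mathcal C}$ estimates the latter mean with mean squared error at most $C/(n\mu(\mathcal C))$. Therefore
$$\mathbb E\sum_{\mathcal C}\mu(\mathcal C)\,|\hat u_{\mathcal C}-u_{\mathcal C}|^2\le C'(\varepsilon+1/n),$$
where the sum is over cells with $\mu(\mathcal C\setminus Z_0)>0$. Let $Z$ consist of $Z_0$, the cells with $\mu(\mathcal C\setminus Z_0)=0$, and the cells with $|\hat u_{\mathcal C}-u_{\mathcal C}|>\rho$. Its expected measure is bounded as claimed.

Assertion 1 follows from (4). With (F1), it gives the first and third inclusions of assertion 2. For the second, suppose that $\mathcal C\subset\hat A$ contains a good point. Then $u_{\mathcal C}$ is within $3\rho$ of $\Gamma$. By (4), the good values of $U$ in $\mathcal C$ are within $4\rho$ of $\Gamma$, so they lie in $\bigcup_iB_i$ by (F1). ∎

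### A.4 Analysis of one round

Condition on Step 1, and let $w$ be built from the sets of Lemma 3. It is one of the weights tried by the procedure. Let $w^\circ$ equal $w$ on pairs of good points and $0$ elsewhere.

Write $\|\cdot\|$ for the norm of $L^2(A\setminus Z,\mu)$. Write $\operatorname{osc}(f)$ for the distance, in this norm, from $f$ to the functions that are constant on each cell. This is a seminorm, and $\operatorname{osc}(f)\le\|f\|$. For a profile $k$ and any $q$, define
$$(T_{k,h}f)(x)=\int w^\circ(x,x')\,k_h(\eta(x,x')-q)\,f(x')\,\mu(dx').$$

**Lemma 4.** *Uniformly in $k$, $q$ and $h>0$:*

1. *$\|T_{k,h}f\|\le C\|f\|$.*
2. *If $h\le\rho^{1/3}$, then $\operatorname{osc}(T_{k,h}f)\le C\rho^{1/9}\|f\|$.*
3. *$\|T_{k,h}\mathbb I_E\|\le C\mu(E)^{5/8}$ for every $E\subset A\setminus Z$.*

*Proof.* Good points of $A_i$ have $U\in N_i$, and good points of $A_i'$ have $U\in N_i'$. So assertion 1 follows from (F2) and Schur's test. Also, (F4) applies to each of the $J$ terms of $w^\circ$, because conditional expectation given $\eta(X')$ is a contraction in $L^2$.

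Let $h\le\ell\le1$ and $\bar k=\int k$. Put $h_0=h$ and $h_{j+1}=\min(2h_j,\ell)$, stopping at $\ell$. Then
$$k_h-\bar k\,\theta_\ell=(k_h-\bar k\,\theta_h)+\bar k\sum_j(\theta_{h_j}-\theta_{h_{j+1}}).$$
Each term is a bounded multiple of a mean-zero profile, at scale $h$ or $h_{j+1}$. Summing (F4) over these scales gives
$$\|T_{k,h}f-\bar k\,T_{\theta,\ell}f\|\le C\ell^{1/3}\|f\|.\tag{5}$$

The function $\theta_\ell$ is $\ell^{-2}$-Lipschitz, and $w(\cdot,x')$ is constant on cells. By Lemma 3, $\operatorname{osc}(T_{\theta,\ell}f)\le\rho\ell^{-2}\|f\|$. Taking $\ell=\rho^{1/3}$ proves assertion 2.

Since $\theta_\ell\le1/\ell$, inequality (5) also gives
$$\|T_{k,h}\mathbb I_E\|\le C\big(\ell^{1/3}\mu(E)^{1/2}+\mu(E)/\ell\big).$$
This remains true for $h>\ell$, because then $|k_h|\le1/\ell$. Taking $\ell=\mu(E)^{3/8}$ proves assertion 3. ∎

**Lemma 5.** *The tuning constants can be chosen so that the following holds. Suppose that $g$ takes values in $\Delta_{\mathcal C}$ on each cell $\mathcal C$, and that*
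$$\|g-\eta\|\le r\le2\rho,\qquad\varepsilon+\mu(Z)\le\kappa^2r^2 .$$
*Let $g^+$ be the result of one round with $h=\kappa^{-9}r$ and batch size $m$. Then $\|g^+-\eta\|\le\lambda r$ with probability at least $1-C'e^{-c'mr^2}$.*

*Proof.* We take $\gamma$ small, then $\kappa$ small relative to $\gamma$, and set $\rho=\kappa^{90}$. Thus $h\le2\kappa^{81}\le\min(\rho_0,\rho^{1/3})$.

Write $\xi=g(x)-U$ and $\xi'=g(x')-U'$. For good $x\in A_i$ we have $|\xi|\le4\rho$, so the segment from $U$ to $g(x)$ lies in $N_i$. By (F2),
$$\int w^\circ|S-S_Q^*|\,\mu(dx')\le\inf_{\tau>0}\big(C\tau+\varepsilon_x/\tau\big)\le C\sqrt{\varepsilon_x}.\tag{6}$$

*The threshold.* Let $d(q)=\iint w^\circ|S^*_q-S^*_Q|\,d\mu\,d\mu$. The rule $\mathbb I\{\langle g(x),g(x')\rangle>q\}$ differs from $S_q^*$ only if $|\eta(x,x')-q|\le2\max(|\xi|,|\xi'|)$. By (F2), these pairs have $w^\circ$-weight at most $Cr$. Together with (6) and the bound on $\mu(Z)$, this shows that the population criterion in (a) is within $Cr$ of $d(q)$, for every $q$.

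By the VC and bounded difference inequalities, the empirical criterion is uniformly within $r$ of its mean, except with probability $Ce^{-cmr^2}$. Since $d(Q)=0$, the selected $q$ then satisfies $d(q)\le Cr$.

By (F1) and (F3), some $B_i$ has $\nu$-mass at least $c$. Apply (F3), for $v\in B_i$, to an interval between $Q$ and $q$. This gives
$$d(q)\ge c\min(|q-Q|,\rho_0)-2\mu(Z).$$
For small $\kappa$, it follows that $|q-Q|\le Cr\le h$. We fix such a $q$.

*Decomposition of the update.* Let $G$ be the mean of $\hat G$. By Hoeffding's inequality in Hilbert space, $\|\hat G-G\|\le\kappa r$, except with probability $C'e^{-c'mr^2}$. Put
$$y=\eta(x,x')-q,\qquad a=\langle\xi,U'\rangle,\qquad a'=\langle g(x),\xi'\rangle ,$$
so that $\langle g(x),g(x')\rangle-q=y+a+a'$. On $A\setminus Z$, the function $G$ is within $\mu(Z)$ of $G_1+G_2+G_3+G_4$. Here $G_j(x)=\int w^\circ F_j\,U'\mu(dx')$, with
$$\begin{aligned}
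F_1&=\sigma\big(\tfrac{y+a}h\big)-\sigma\big(\tfrac yh\big),&F_2&=\sigma\big(\tfrac{y+a+a'}h\big)-\sigma\big(\tfrac{y+a}h\big),\\
F_3&=\sigma\big(\tfrac yh\big)-S_Q^*,&F_4&=S_Q^*-S .
\end{aligned}$$

*The term $G_1$.* We have $G_1=M(x)\xi$, where
$$M(x)=\int_0^1\!\!\int w^\circ\,\theta_h(\langle U+\tau\xi,U'\rangle-q)\,U'U'^{\top}\mu(dx')\,d\tau .$$
By (F2), this matrix has norm at most $C$. Since $\xi\perp\mathbf 1$, (F3) gives $\xi^\top M\xi\ge(c-\mu(Z)/h)|\xi|^2$, and $\mu(Z)/h\le\kappa$. For small $\gamma$ and $\kappa$, we obtain
$$\|\xi-\gamma G_1\|\le(1-c_1\gamma)r,\tag{7}$$
where $c_1>0$ does not depend on the tuning constants.

*The terms $G_3$ and $G_4$.* Since $|q-Q|\le h$, we can write $F_3=h\,k_h(y)$ for a profile $k$. Lemma 4, applied to each coordinate, gives $\operatorname{osc}(G_3)\le Ch\rho^{1/9}=C\kappa r$. By (6), $\|G_4\|\le C\sqrt\varepsilon\le C\kappa r$.

*The term $G_2$.* Write $F_2=\theta_h(y)\langle U,\xi'\rangle+R$. The first part contributes
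$$\sum_{l=1}^K\eta_l(x)\,T_{\theta,h}\big[(g_l-\eta_l)\eta\big](x),$$
where $l$ indexes coordinates. Each $\eta_l$ varies by at most $\rho$ on the good points of a cell. By Lemma 4, this contribution therefore has oscillation at most $C\rho^{1/9}r$.

We bound the norm of $\int w^\circ|R|\,\mu(dx')$ by splitting the pairs into three regions.

(i) *Pairs with $|\xi|\le h$ and $|\xi'|\le\kappa h$.* Since $\theta_h$ is $h^{-2}$-Lipschitz and $a'-\langle U,\xi'\rangle=\langle\xi,\xi'\rangle$,
$$|R|\le2\kappa h^{-1}(|\xi|+|\xi'|)\,\mathbb I\{|y|\le3h\}.$$
By (F2) and Lemma 4(1), the contribution has norm at most $C\kappa r$.

(ii) *Pairs with $|\xi|>h$ and $|\xi'|\le\kappa|\xi|$.* With $\tau=\kappa|\xi|$,
$$|R|\le\min(1,\tau/h)\,\mathbb I\{|\langle g(x),U'\rangle-q|\le h+\tau\}+\tau\,\theta_h(y).$$
By (F2) at $v=g(x)$ and at $v=U$, the integral over $x'$ is at most $C\tau$. The norm is again at most $C\kappa r$.

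(iii) *Pairs with $|\xi'|>\kappa\max(h,|\xi|)$.* For $j\ge0$, let $\tau_j=2^jh$ and
$$E_j=\{x'\in A\setminus Z:\ \kappa\tau_j<|\xi'|\le2\kappa\tau_j\}.$$
Then $\mu(E_j)\le r^2/(\kappa\tau_j)^2$. For pairs in this region with $x'\in E_j$,
$$|R|\le\mathbb I\{|y|\le5\tau_j\}+2\tau_j\theta_h(y).$$
By Lemma 4(3), the contribution has norm at most
$$C\sum_{j\ge0}\tau_j\Big(\frac r{\kappa\tau_j}\Big)^{5/4}\le Cr\kappa^{-5/4}(r/h)^{1/4}=C\kappa r .$$

Combining these estimates with (7) gives
$$\operatorname{osc}(\tilde g-\eta)\le(1-c_1\gamma+C\kappa)r.\tag{8}$$

*The cell correction.* Suppose we added to $\tilde g$ the mean of $\eta-\tilde g$ over the good points of each cell. The resulting error would have norm exactly $\operatorname{osc}(\tilde g-\eta)$. The mean over the whole cell $\mathcal C$ differs from this mean by at most $C\mu(\mathcal C\cap Z)/\mu(\mathcal C)$. Using it instead costs at most $C\sqrt{\mu(Z)}\le C\kappa r$.

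Using empirical means costs at most a further $\kappa r$, except with probability $C'e^{-c'mr^2}$. To see this, let $N$ be the number of cells. A cell of mass at most $c\kappa^2r^2/N$ contributes at most $\kappa^2r^2/N$ to the squared norm, because residuals are bounded. Any other cell receives at least $m\mu(\mathcal C)/2$ observations, except with probability $e^{-m\mu(\mathcal C)/8}$. Hoeffding's inequality then bounds its contribution by $\kappa^2r^2/N$, except with probability $C'e^{-c'mr^2}$.

Finally, projection onto $\Delta_{\mathcal C}$ does not increase the error at good points of $A$, by Lemma 3. Hence $\|g^+-\eta\|\le(1-c_1\gamma+C\kappa)r$. Choose $\kappa$ with $C\kappa\le c_1\gamma/2$, and set $\lambda=1-c_1\gamma/2$. ∎

### A.5 Proof of Theorem 1

The tuning constants are now fixed, so we no longer distinguish $C$ from $C'$. We use a standard validation bound, in a form that will also serve for Theorem 2. For a convex function $F$, let
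$$D_F(u,v)=F(u)-F(v)-\langle\nabla F(v),u-v\rangle.$$

**Lemma 6.** *Let $F$ be convex on $\mathbb R^K$ with locally Lipschitz gradient. Fix a set $E\subset\mathcal X$, finitely many functions $g^{j}:\mathcal X\to\Delta$, and weights $\pi_j>0$ with sum at most $1$. Put $d_j=\int_ED_F(\eta,g^j)\,d\mu$. From $m$ observations one can select $\hat\jmath$ such that*
$$\mathbb E\,d_{\hat\jmath}\le C_F\min_j\Big(d_j+\frac{1+\log(1/\pi_j)}m\Big).$$

*Proof.* A small gradient step from $u$ on the nonnegative function $D_F(\cdot,v)$ shows that $|\nabla F(u)-\nabla F(v)|^2\le CD_F(u,v)$ on $\Delta^2$. Moreover,
$$D_F(e_Y,g^j)-D_F(e_Y,\eta)=D_F(\eta,g^j)+\langle\nabla F(\eta)-\nabla F(g^j),\,e_Y-\eta\rangle .$$
Multiplied by $\mathbb I_E(X)$, this variable is bounded, has mean $d_j$, and has second moment at most $Cd_j$. Let $\hat d_j$ be its empirical mean. By Bernstein's inequality, with probability at least $1-2e^{-\tau}$,
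$$|\hat d_j-d_j|\le \frac{d_j}2+C_1\frac{\log(1/\pi_j)+\tau}m\qquad\text{for all }j.$$
Select $\hat\jmath$ to minimize $\hat d_j+C_1\log(1/\pi_j)/m$. This does not require $\eta$, since the term involving it is common to all $j$. On the event above,
$$d_{\hat\jmath}\le3d_j+4C_1\frac{\log(1/\pi_j)+\tau}m\qquad\text{for every }j.$$
Integrating over $\tau$ finishes the proof. ∎

We may assume that $n$ is large enough for all batches to be nonempty, since otherwise (2) is trivial.

Follow the iteration with the weight $w$ of Section A.4. Let $t^*$ be the first $t$ for which $t=\bar t$, or $\kappa^2r_t^2<\varepsilon+\mu(Z)$, or $\|g_{t+1}-\eta\|>r_{t+1}$. Lemma 3 gives $\|g_0-\eta\|\le r_0$, so $\|g_{t^*}-\eta\|\le r_{t^*}$. By Lemma 5,
$$\mathbb E\,r_{t^*}^2\le\frac1n+\frac{\varepsilon+\mathbb E\mu(Z)}{\kappa^2}+C\sum_{t<\bar t}r_t^2e^{-cm_tr_t^2}.$$
With $j=\bar t-t$, we have $\lambda^{2-2j}\le nr_t^2\le\lambda^{-2j}$. The last sum is therefore at most
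$$\frac1n\sum_{j\ge1}\lambda^{-2j}\exp(-c\lambda^{-2j}/j^2)\le\frac Cn .$$
Thus $\mathbb E\,r_{t^*}^2\le C(\varepsilon+1/n)$.

In Step 3, apply Lemma 6 with $F(u)=|u|^2$ and $E=\hat A$. Give each iterate of index $t$ a weight proportional to $2^{-(\bar t-t)}$. The number of choices of $w$ is bounded, so
$$\log(1/\pi)\le C+\bar t-t\le C(1+nr_t^2).$$
Since $\hat A\setminus Z\subset A$, the candidate $g_{t^*}$ has squared error at most $r_{t^*}^2+2\mu(Z)$ on $\hat A$. This bounds the first term of (2). The second term is at most $\mu(Z)$, by Lemma 3.

There are $O(\log n)$ rounds, with total batch size at most $n$. Evaluating all iterates at one input thus takes $O(n)$ queries, once their values at the sample points are stored. This gives the computational claims. ∎

### A.6 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* On $H$, the function $\langle u,\cdot\rangle$ has nonzero differential unless $u=\mathbf 1/K$. When the differential is nonzero, its range on the open simplex is $(\min u,\max u)$. So $u$ has a partner in $O$ exactly when $\min u<Q<\max u$. Such a partner is not $\mathbf 1/K$, because $Q\ne1/K$, so it has $u$ as a partner. This proves the first claim.

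Now let $1/K<Q<1/2$, $u_i>Q$ and $u_j\le1/K$. The function $\langle u,\cdot\rangle-Q$ changes sign on the segment $[e_i,e_j]$. Every point of this segment has a coordinate at least $1/2$. Moving the segment slightly into the open simplex yields a partner $u'\in O$ with $\min u'<Q<\max u'$. This point has a partner in $O$. ∎

*Proof of Theorem 2.* Put $\tau=(q_3-q_2)/6$, $q_*=q_2+5\tau$, and $\Gamma=\{u\in\Delta:\max u\ge q_2+\tau\}$. Apply Theorem 1 to each $S_l$, with $I=[q_1,q_2]$ and half of the sample. Let $g^l$ equal the resulting estimator on its set $\hat A$, and $\mathbf 1/K$ elsewhere.

*Selection.* We need a loss that ignores the invisible region. Define
$$\Lambda(u)=\tau\log_K\sum_kK^{u_k/\tau}+\tau|u|^2,\qquad F(u)=\big(\Lambda(u)-q_2-3\tau\big)_+^2 .$$
On $\Delta$ we have $\max u\le\Lambda(u)\le\max u+2\tau$. The function $F$ is convex, with locally Lipschitz gradient. Both $F$ and $\nabla F$ vanish on $\Delta\setminus\Gamma$. Hence (2) implies
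$$\mathbb E\int D_F(\eta,g^l)\,d\mu\le C\big(\mathcal E_Q(S_l)+1/n\big).$$
Select $\hat\eta$ among the $g^l$ by Lemma 6, with uniform weights and the other half of the sample.

The Hessian of $F$ is at least $4\tau^2$ times the identity wherever $\max u\ge q_2+4\tau$. If $u,v\in\Delta$ and one of them has a coordinate at least $q_*$, then a fraction at least $\tau$ of the segment $[u,v]$ lies in that region. Therefore $D_F(u,v)\ge c|u-v|^2$. Put
$$\zeta=|\hat\eta-\eta|\;\mathbb I\{\max\eta\ge q_*\text{ or }\max\hat\eta\ge q_*\},\qquad\delta=\frac1n+\int\zeta^2d\mu .$$
We have shown that $\mathbb E\delta\le C(\min_l\mathcal E_Q(S_l)+\log(2L)/n)$. This bounds the second quantity in (3).

It remains to bound the supremum in (3) by $C\delta$, for fixed $\hat\eta$. We may assume that $\delta$ is smaller than a suitable constant.

*A volume bound.* For $u\in\Delta$, $q\ge q_1$, $h>0$ and $0<a\le2$,
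$$\nu\{u':|\langle u,u'\rangle-q|\le h,\ \max u'\ge1-a\}\le Cha.\tag{9}$$
Indeed, $\{\max u'\ge1-a\}$ is covered by $K$ balls of radius $2a$, in dimension $K-1\ge2$. Let $c_2=(q_1-1/K)/2$. If $|u-\mathbf 1/K|\ge c_2$, the first condition defines a slab of width $O(h)$, which gives (9). Otherwise the set is empty for $h<c_2$, and the volume of the balls gives (9) for $h\ge c_2$.

*Regret at each threshold.* Let $q=1-a\ge q_*$, and let $S_q$ be any threshold rule of $\hat S$ at $q$. If $S_q\ne S_q^*$ at $(x,x')$, then one of $\eta(x,x')$ and $\hat S(x,x')$ is at least $q$. So the indicator in $\zeta$ equals $1$ at both points. With $\zeta'=\zeta(x')$, we get
$$|\eta(x,x')-q|\le\zeta+\zeta',\qquad\max U\ge q-\zeta,\qquad\max U'\ge q-\zeta'.\tag{10}$$
By symmetry, consider the pairs with $\zeta'\le\zeta$, and separate the cases $\zeta'\le a$ and $\zeta'>a$. By (9) and Markov's inequality,
$$\begin{aligned}\mathcal E_q(S_q)&\le4\iint\zeta\,\mathbb I\{|\eta(x,x')-q|\le2\zeta,\ \max U'\ge1-2a\}\,d\mu\,d\mu+4\mu\{\zeta>a\}\int_{\{\zeta>a\}}\zeta\,d\mu\\&\le C\big(\delta a+\delta^2/a^3\big).\end{aligned}$$
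Let $\beta=R^-(S_q)$. Apply (1) to $S_q$ and to the optimal rule at level $\beta$, whose regret is nonnegative. Subtracting gives
$$\mathrm{ROC}^*(\beta)-\mathrm{ROC}_{\hat S}(\beta)\le\frac{\mathcal E_q(S_q)}{pa}\le C\delta\qquad\text{whenever }a\ge\delta^{1/4}.\tag{11}$$

*The range of levels.* The lower envelope $f_-$ gives $1-p\ge c$ and $R^-(S^*_{q_*})\ge R^-(S^*_{q_3})+c$. By (9) and (10), $R^-(S_{q_*})\ge R^-(S^*_{q_*})-C\sqrt\delta$. For small $\delta$, every level $\beta$ in (3) is thus attained by a threshold $q\ge q_*$.

Inequality (11) covers all thresholds up to $q_0=1-\delta^{1/4}$. The remaining levels are at most $\beta_0=R^-(S_{q_0})$. The rule $S_{q_0}$ accepts a pair only if $\max\hat\eta\ge q_0$ at both points. Since $K\ge3$,
$$\mu\{\max\hat\eta\ge q_0\}\le\nu\{\max u\ge1-2\delta^{1/4}\}+\mu\{\zeta>\delta^{1/4}\}\le C\sqrt\delta .$$
So $R^+(S_{q_0})\le C\delta$, and (11) yields $\mathrm{ROC}^*(\beta_0)\le C\delta$. The deficit at every smaller level is therefore at most $C\delta$ as well. ∎

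### A.7 Proofs of the corollaries

*Proof of Corollary 1.* We may assume that $n$ is large. Form $m=\lfloor n/4\rfloor$ independent pairs from half of the sample. Among the rules $\mathbb I\{S>1/2\}$ with $S\in\mathcal S_0$, keep one for each pattern realized on these pairs. By Sauer's lemma, there are $L\le(m+1)^V$ of them.

One of them agrees with $S^*_Q$ on all $m$ pairs. The realizable VC bound (Devroye et al., 1996, Chapter 12) states that the largest disagreement probability among such consistent rules has expectation at most $CV\log m/m$. Regret is at most the disagreement probability. Apply Theorem 2 with the other half of the sample. ∎

*Proof of Corollary 2.* For the first inequality, learn a rule from $n$ observations and apply Theorem 2, with $L=1$, to $n$ more.

For the second, let $g$ be an estimator with values in $\Delta$ built from $n$ observations, and put $\delta=\int|g-\eta|^2d\mu$. Let $S_q=\mathbb I\{\langle g(x),g(x')\rangle>q\}$. By (9), $|R^-(S_q)-R^-(S^*_q)|\le C\sqrt\delta$ on $[q_1,q_2]$.

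Estimate $q\mapsto R^-(S_q)$ from disjoint pairs of $n$ new observations. By the Dvoretzky–Kiefer–Wolfowitz inequality, the uniform error has mean square $O(1/n)$. Choose $\hat q\in[q_1,q_2]$ with estimated rate closest to $\alpha$. The lower envelope makes $R^-(S_q^*)$ decrease at rate at least $c$ on this interval. Hence, given $g$,
$$\mathbb E|\hat q-Q^*_\alpha|^2\le C(\delta+1/n).$$
The rules $S_{\hat q}$ and $S^*_{Q^*_\alpha}$ differ only where
$$|\eta(x,x')-Q_\alpha^*|\le|g-\eta|(x)+|g-\eta|(x')+|\hat q-Q^*_\alpha| .$$
Separate the pairs according to the largest of these three terms, and apply (9). The regret is at most $C(\delta+|\hat q-Q^*_\alpha|^2)$, which proves the claim. ∎

### A.8 Proof of Proposition 2

The functions $\ell_k=\log(\eta_k/\eta_K)$ are affine, with gradients $b_k=\Sigma^{-1}(m_k-m_K)$.

Suppose that $d\ge K-1$. Then $b_1,\dots,b_{K-1}$ are almost always independent, so $(\ell_k(X))_{k<K}$ is a nondegenerate Gaussian mixture. The density of $\nu$ is a constant multiple of the mixture density divided by $\prod_ku_k$. It is positive and continuous on the open simplex, and it tends to zero at the boundary. This is the full support case, and visibility follows from Proposition 1.

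Now suppose that $2\le d<K-1$. For almost all means, three properties hold:

- the vectors $b_1,\dots,b_{K-1}$ span $\mathbb R^d$;
- they are linearly independent over $\mathbb Q$;
- differences $b_k-b_l$ for distinct pairs $\{k,l\}$ are not parallel.

Then $\eta$ is an embedding, and $\nu$ has a positive continuous density on $\mathcal M=\eta(\mathbb R^d)$.

To check the hypersurface condition we use Ax (1971, Theorem 3). It states that if $N$ analytic germs are linearly independent over $\mathbb Q$ modulo constants, then they and their exponentials generate a field of transcendence degree at least $N+r$ over $\mathbb C$. Here $r$ is the rank of their Jacobian matrix.

Suppose that two independent linear combinations of $e^{\ell_1},\dots,e^{\ell_{K-1}},1$ vanish on a hypersurface. Their common zero set is a proper analytic set of dimension $d-1$, so it contains an analytic hypersurface germ $\mathcal H$. On $\mathcal H$, the $\ell_k$ and their exponentials have transcendence degree at most $d+(K-3)$. This is less than $(K-1)+(d-1)$.

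By Ax's theorem, a nontrivial rational combination of $\ell_1,\dots,\ell_{K-1}$ is constant on $\mathcal H$. Its gradient is nonzero, so $\mathcal H$ is a piece of a hyperplane. On that hyperplane, at most one pair of the $K$ exponentials have the same frequency. They therefore span a space of dimension at least $K-1$, which contradicts the two relations. This proves GP.

Finally, let $u=\eta(x)$, and suppose that $\sum_k(u_k-Q)e^{\ell_k}$ changes sign. Its zero set contains a hypersurface. If its gradient vanished there, GP would make each vector $((u_k-Q)b_{k,i})_k$ a multiple of $(u_k-Q)_k$. This is impossible, because at least two coefficients $u_k-Q$ are nonzero and the $b_k$ are distinct. So $u$ has a partner, and it is visible by Lemma 1. ∎

### A.9 Proof of Proposition 3

*Part 1.* Put $a=\sqrt{|2Q-1|}$ and $\ell=\log(1/a)$. Let $\varphi$ be odd, with $1/2\le\varphi'\le3/2$, and equal to the identity outside $\pm[\ell/3,2\ell/3]$. Let $X$ be uniform on $[-1,1]$, and set
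$$\eta_1=\frac{1+f}2,\qquad f(x)=\operatorname{sign}(x)\,a\,\exp\varphi\big(\log(|x|/a)\big).$$
The density of $\eta_1(X)$ is bounded above and below, uniformly in $\varphi$. We have $\eta(x,x')=(1+f(x)f(x'))/2$. Since $\varphi$ is odd and increasing, $|f(x)f(x')|-a^2$ has the same sign as $|xx'|-a^2$. Thus $S_Q^*$ does not depend on $\varphi$.

Every such $f$ maps $[a^{2/3},a^{1/3}]$ onto itself, and the corresponding probability vectors are visible. Add to the identity $N=\lceil n^{1/3}\rceil$ disjoint bumps on $[\ell/3,2\ell/3]$, with arbitrary signs, width of order $1/N$ and height $c/N$. Extend the result to an odd function.

Changing one sign changes $\eta$ on $[a^{2/3},a^{1/3}]$ by order $N^{-3}$ in squared $L^2$ norm. It changes the law of the sample by $O(c^2nN^{-3})$ in Kullback–Leibler divergence. For small $c$, Assouad's lemma gives a risk of order at least $N\cdot N^{-3}$, which is of order $n^{-2/3}$.

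*Part 2.* Let $X=(T,j)$, with $T$ uniform on $\Delta$ and $j$ independently uniform on $\{1,\dots,2n\}$. Let $\psi\ne0$ be a smooth vector field tangent to $H$, with compact support in the interior of $\Gamma$. For $\omega\in\{\pm1\}^{2n}$, set
$$\eta(X)=T+\omega_j\,t\,\psi(T).$$
For small $t$, the maps $T\mapsto T\pm t\psi(T)$ are diffeomorphisms of $\Delta$ that preserve the support of $\psi$. The distributions then belong to $\mathcal P$.

The rule $S=\mathbb I\{\langle T,T'\rangle>Q\}$ does not depend on $\omega$. It differs from $S^*_Q$ on a set of probability $O(t)$, where $|\eta(x,x')-Q|=O(t)$. Its regret is therefore at most $Ct^2$.

At least half of the indices $j$ are absent from the sample. Averaging over uniform signs, every estimator has error at least $\frac12t^2\,\mathbb E|\psi(T)|^2$. Take $t^2=\varepsilon/C$.

*Part 3.* Use the same construction with a fixed small $t$. For $Q>1/K$, take $\psi$ supported in the part of the open simplex where $\max u<Q$. For $Q=1/K$, take $\psi$ supported in the given open set, with $\psi(T)$ parallel to $T-\mathbf 1/K$. In this second case,
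$$\langle u,u'\rangle-1/K=\langle u-\mathbf 1/K,\ u'-\mathbf 1/K\rangle,$$
so the perturbation changes no sign. In both cases $S=S^*_Q$ for every $\omega$, while the error is bounded below independently of $n$. ∎
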